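\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath}

\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\code}{\hat{\mathcal S}}
\newcommand{\prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dl}{{\mathtt l}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{The Distortion of Binary Codes Whose Test Channel Output Has Full Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly chosen word of a binary code of length $m$ and rate
$R\in(0,1)$ is sent over a binary symmetric test channel with parameter
$p\in(0,\frac12)$. If the output has entropy $m-o(m)$, then the code is
known to compress a binary symmetric source with distortion at most
$p+o(1)$. We ask how large the distortion of such a code can really be.
For unrestricted codes we find the exact range. The largest limiting
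distortion is $p(1-2\rho)$, where $h(\rho*p)-h(\rho)=1-R$. For linear
codes we prove the upper bound $p_n/n$, where $p_n=\frac12(1-(1-2p)^n)$
and $h(p_n)/n=1-R$, and we show that it is attained whenever $n$ is an
integer. Both values lie strictly below $p$ unless $R=1-h(p)$. For
linear codes, the test channel tuned to the code's own distortion has
output entropy $m-o(m)$ if and only if the codes approach the Shannon
bound. Kudekar and Urbanke suggested that this entropy condition might
be necessary for low-density generator-matrix codes. It fails for every
sequence of such codes with bounded generator degrees and limiting rate
in $(0,1)$.
\end{abstract}

\section{Introduction}
Let $U$ be uniformly distributed on $\GF^m$. It represents $m$ symbols of
a binary symmetric source (BSS), which we want to compress with a code
$\code\subseteq\GF^m$. The {\em rate} of the code and its {\em distortion}
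under the best encoder are
\begin{align*}
R=\frac1m\log|\code|,\qquad D=\frac1m\E[d(U,\code)],
\end{align*}
where $d(s,\code)$ is the Hamming distance from $s$ to a nearest codeword.
Here $\log$, entropies and divergences are to base $2$. We write $h$ for
the binary entropy function, $h^{-1}$ for its inverse with values in
$[0,\frac12]$, and $a*b=a(1-b)+b(1-a)$. Shannon's bound says that the gap
\begin{align*}
\gamma=R-1+h(D)
\end{align*}
is nonnegative. A low-density generator-matrix (LDGM) code is a linear code
spanned by words of small weight, the {\em generators}. The weight of a
generator is its {\em degree}. Note that $R$ always counts distinct
codewords.

The {\em test channel} with parameter $p\in(0,\frac12)$ runs compression
backwards. Choose $\hat S$ uniformly from $\code$ and let $S=\hat S+Z_p$,
where $Z_p$ is independent of $\hat S$ and has iid Bernoulli$(p)$
components. Define the {\em deficit} and the {\em entropy gain} by
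\begin{align*}
\Delta=\Delta(p)=1-\frac{H(S)}m,\qquad
\Phi=\frac{H(S)-H(\hat S)}m.
\end{align*}
Then $\Phi=1-R-\Delta$ and $0\le\Phi\le h(p)$.

A sequence of codes with $m\to\infty$ {\em fills the space at $p$} if
$\Delta(p)\to0$. A triple $(R,p,D)$ is {\em attainable} if some sequence
that fills the space at $p$ has rates tending to $R$ and distortions
tending to $D$. Our question is which triples are attainable. In
particular, can a code that fills the space at $p$ have distortion as
large as $p$?

\section{Review}
Martinian and Wainwright \cite{MaWa06} proved upper bounds on the
distortion of LDGM ensembles. Dimakis, Wainwright, and Ramchandran
\cite{DiWaRa07} proved lower bounds for ensembles, and Kudekar and Urbanke
\cite{KuUr08} proved lower bounds for individual LDGM codes. The last
paper closes by asking how the test channel is related to the
rate-distortion problem. It tentatively conjectures that a code can achieve
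distortion $D$ only if the test channel with $p=D$ has full output entropy,
and it shows that a bound of Gallager's type would follow. Exact equality
$H(S)=m$ holds only for $\code=\GF^m$, so we read the condition as
$\Delta(D)\to0$.

The opposite implication is classical. Filling the space is a weak form of
soft covering, or resolvability, introduced by Wyner \cite{Wy75} and by Han
and Verd\'u \cite{HaVe93}. For structured codes it has been studied under
the name smoothing \cite{DDRT23,PaBa23}. A code that fills the space at $p$
has distortion at most $p+o(1)$. Arguments of this kind underlie the
analysis of polar source codes \cite{KoUr10} and of the likelihood encoder
\cite{SCP16}. One way to obtain the implication is the following coupling
inequality, which we use throughout. Put $\tau(x)=\sqrt{(x\ln2)/2}$.

\begin{theorem}[Marton \cite{Ma86}]\label{the:marton}
Let $V$ and $V'$ be random vectors in $\GF^m$, where $V'$ has independent
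components. They can be coupled so that
\begin{align*}
\frac1m\E[d(V,V')]\le\tau\Bigl(\frac1m\KL(V\|V')\Bigr).
\end{align*}
\end{theorem}

The bound $D\le p+o(1)$ cannot be improved at $R=1-h(p)$. We are not aware
of earlier work that identifies the best bound at larger rates.

In method, our closest predecessors are the inequalities between the speed
and the entropy of a random walk, which go back to Varopoulos \cite{Va85}
and Carne \cite{Ca85}. Gou\"ezel, Math\'eus, and Maucourant \cite{GMM15}
proved a version for general groups that is sharp on trees. Like them, we
compare the two quantities edge by edge. On the hypercube the extremal
objects are different, and for linear codes the edgewise comparison must be
supplemented by an inequality that links different noise levels.

\subsection{Outline}
The central quantity is the distance from the channel output to the code,
\begin{align*}
\ell=\frac1m\E[d(S,\code)].
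\end{align*}
The function $d(\cdot,\code)$ is $1$-Lipschitz and $\KL(S\|U)=m\Delta$.
Theorem~\ref{the:marton} therefore gives
\begin{align}\label{equ:transfer}
D\le\ell+\tau(\Delta).
\end{align}
The classical estimate $\ell\le p$ measures the distance to the transmitted
word. But when $\Phi<h(p)$ the output is compatible with many codewords,
and some of them turn out to be closer than the transmitted one. We bound
$\ell$ in terms of $\Phi$, for all codes in Section~\ref{sec:chain} and
for linear codes in Section~\ref{sec:sub}. Section~\ref{sec:own} applies
the result to the conjecture of \cite{KuUr08}, and Section~\ref{sec:open}
lists what remains open.

Our extremal examples are built from good linear codes, by means of the
following lemma. Its last step is the Lipschitz argument of Polyanskiy and
Wu \cite{PoWu16}. We write $\KL(D\|p)$ for the binary divergence.

\begin{lemma}\label{lem:fill}
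For every linear code and every $p\in(0,\frac12)$,
\begin{align*}
\Delta(p)\le\log\frac{1-p}{p}\cdot\tau\bigl(\gamma+\KL(D\|p)\bigr).
\end{align*}
\end{lemma}
{\em Proof.}
Fix a word of minimum weight, a {\em leader}, in each coset of $\code$. Let
$V$ be a uniformly chosen leader. Then $H(V)=(1-R)m$ and $V$ has mean
weight $Dm$, so
\begin{align*}
\KL(V\|Z_p)=m\bigl(\gamma+\KL(D\|p)\bigr).
\end{align*}
Couple $V$ and $Z_p$ by Theorem~\ref{the:marton}, independently of
$\hat S$. Since $\hat S+V$ is uniform, this couples $U$ and $S$ at mean
distance at most $m\tau(\gamma+\KL(D\|p))$. The function
$g(s)=-\log\prob\{S=s\}$ has Lipschitz constant at most
$\log\frac{1-p}{p}$. Finally, $\E[g(S)]=H(S)$, while $\E[g(U)]\ge m$ by
Jensen's inequality. \hfill$\blacksquare$

For every $q\in(0,\frac12)$ there are linear codes with $m\to\infty$ whose
rates tend to $1-h(q)$ and whose distortions tend to $q$ \cite{Go62}. We
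call such a sequence {\em optimal at $q$}. By Lemma~\ref{lem:fill} it fills
the space at $q$. Further noise cannot decrease $H(S)$, so it also fills
the space at every $p\ge q$.

The rate, distortion and deficit of a Cartesian product of codes are the
averages of those of its factors, weighted by length. Hence for fixed $p$
the attainable pairs $(R,D)$ form a convex set. The same is true of the
pairs attainable by linear codes.

\section{Bound Via Chain Rule}\label{sec:chain}
\begin{theorem}[Bound Via Chain Rule]\label{the:chain}
Fix $p\in(0,\frac12)$ and let $w(a)=h(a*p)-h(a)$, a decreasing bijection
from $[0,\frac12]$ to $[0,h(p)]$.

(a) Every code satisfies $\ell\le p(1-2w^{-1}(\Phi))$, and hence
\begin{align*}
D\le p\bigl(1-2w^{-1}(1-R-\Delta)\bigr)+\tau(\Delta).
\end{align*}

(b) For $R\in(0,1)$, the triple $(R,p,D)$ is attainable if and only if
$R\ge1-h(p)$ and
\begin{align}\label{equ:region}
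h^{-1}(1-R)\le D\le p\bigl(1-2w^{-1}(1-R)\bigr).
\end{align}
\end{theorem}
Discussion:
(i) At $R=1-h(p)$ the interval (\ref{equ:region}) is the single point $p$.
At every larger rate it lies strictly below $p$. So a code that fills the
space cannot waste all of its surplus rate.
(ii) The worst codes are good codes of lower rate in which each codeword
has been replaced by a Hamming ball.
(iii) The function $w$ and its convexity are familiar from the binary
Wyner-Ziv problem \cite{WyZi76}.

\begin{example}[Rate One-Half]\label{exa:half}
Let $R=\frac12$ and $p=0.2$. Then $w^{-1}(\frac12)\approx0.0474$. The
attainable distortions run from the Shannon value, about $0.110$, to about
$0.181$.
\end{example}

{\em Proof of Theorem~\ref{the:chain}.}
Write $b=a*p$. Since $b(1-b)\ge a(1-a)$,
\begin{align*}
w''(a)\ln2=\frac1{a(1-a)}-\frac{(1-2p)^2}{b(1-b)}>0.
\end{align*}
Also $w(0)=h(p)$ and $w(\frac12)=w'(\frac12)=0$. So $w$ is strictly convex
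and is a decreasing bijection, as stated.

To prove (a), add the noise one coordinate at a time. Let $S^{(i)}$ be
$\hat S$ with the noise applied to coordinates $1,\dots,i$. Fix $i$ and
partition $\GF^m$ into the edges $\{s,s+e_i\}$, where $e_i$ is the $i$th
unit vector. Under the law of $S^{(i-1)}$ the two ends of an edge have
masses $\kappa(1-a)$ and $\kappa a$, for some $\kappa\ge0$ and
$a\in[0,\frac12]$ that depend on the edge. The numbers $\kappa$ sum to $1$.

The noise on coordinate $i$ keeps $\kappa$ and replaces $a$ by $a*p$. It
thus moves a net mass $\kappa p(1-2a)$ across the edge. The contribution of
the edge to the mean distance from $\code$ grows by at most this amount.
Its contribution to the entropy grows by exactly $\kappa w(a)$.

Let $\bar a$ be the mean of $a$ over all $i$ and all edges, with weights
$\kappa/m$. Since $d(S^{(0)},\code)=0$, summation and Jensen's inequality
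give
\begin{align*}
\ell\le p(1-2\bar a),\qquad\Phi\ge w(\bar a).
\end{align*}
The second inequality says that $\bar a\ge w^{-1}(\Phi)$. Together with
(\ref{equ:transfer}) this proves (a).

The conditions in (b) are necessary by $\Phi\le h(p)$, by Shannon's bound,
and by (a). Conversely, let $1-h(p)\le R<1$. A sequence that is optimal at
$h^{-1}(1-R)\le p$ attains the left end of (\ref{equ:region}). By
convexity it remains to attain the right end.

Put $\rho=w^{-1}(1-R)<\frac12$ and $q=\rho*p$. We may assume that $\rho>0$,
since otherwise the two ends coincide. Let $\code_0$ be optimal at $q$, let
$\hat S_0$ be uniform on $\code_0$, and define
\begin{align*}
\code=\{s:d(s,\code_0)\le\rho m+m^{2/3}\}.
\end{align*}

We first compute the rate. Since $\code_0$ fills the space at $q$ and has
rate $1-h(q)+o(1)$, we have $H(\hat S_0\mid\hat S_0+Z_q)=o(m)$. As
$\rho\le q$, data processing gives the same with $Z_\rho$ in place of
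$Z_q$. Therefore
\begin{align*}
\tfrac1mH(\hat S_0+Z_\rho)\to1-h(q)+h(\rho)=R.
\end{align*}
The vector $\hat S_0+Z_\rho$ lies in $\code$ with probability $1-o(1)$, so
$\log|\code|\ge mR-o(m)$. The volume bound for Hamming balls gives
$\log|\code|\le mR+o(m)$.

Next we check that $\code$ fills the space at $p$. It is a union of cosets
of $\code_0$. A uniform word of $\code$ can thus be written as
$\hat S_0+V$, where $V$ is independent of $\hat S_0$ and uniform on the
leaders of these cosets. Now $H(V)=mh(\rho)+o(m)$, and $V$ has weight at
most $\rho m+o(m)$. It follows that $\KL(V\|Z_\rho)=o(m)$. By
Theorem~\ref{the:marton} we can couple $V$ and $Z_\rho$, independently of
$(\hat S_0,Z_p)$, so that $V+Z_\rho$ has mean weight $o(m)$. It then has
entropy $o(m)$, and
\begin{align*}
H(\hat S_0+V+Z_p)&\ge H(\hat S_0+Z_\rho+Z_p)-o(m)\\
&=m-o(m),
\end{align*}
because $Z_\rho+Z_p$ has the law of $Z_q$.

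Finally, $d(s,\code)\ge d(s,\code_0)-\rho m-m^{2/3}$ for all $s$. So the
distortion of $\code$ is at least $q-\rho-o(1)=p(1-2\rho)-o(1)$. By (a) it
converges to $p(1-2\rho)$. \hfill$\blacksquare$

\section{Bound Via Submultiplicativity}\label{sec:sub}
The extremal codes above are far from linear. For linear codes, and so for
LDGM codes, single parity-check codes take over the role of the Hamming
ball. For real $n\ge0$ put
\begin{align*}
p_n=\tfrac12\bigl(1-(1-2p)^n\bigr).
\end{align*}

\begin{theorem}[Bound Via Submultiplicativity]\label{the:sub}
Fix $p\in(0,\frac12)$.

(a) For a linear code of rate $R<1$, let $n\ge1$ be the unique real
solution of $h(p_n)/n=1-R-\Delta$. Then $\ell\le p_n/n$, and hence
\begin{align*}
D\le\frac{p_n}n+\tau(\Delta).
\end{align*}

(b) Let $n$ be a positive integer and $R=1-h(p_n)/n$. Then $(R,p,D)$ is
attainable by linear codes if and only if
\begin{align*}
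h^{-1}(1-R)\le D\le\frac{p_n}n.
\end{align*}
\end{theorem}
Discussion:
(i) As the noise grows, the coset of $S$ performs a random walk on the
Cayley graph of $\GF^m/\code$ generated by $e_1,\dots,e_m$. Its mean
distance from the start is $m\ell$ and its entropy is $m\Phi$. Part (a) is
thus a speed-entropy inequality for all Cayley graphs of the groups
$\GF^k$. Equality holds for a hypercube in which every edge has
multiplicity $n$.
(ii) For an integer $n\ge2$ we have
\begin{align*}
\frac{h(p_n)}n=\frac1n\sum_{j=0}^{n-1}w(p_j),\qquad
\frac{p_n}n=\frac pn\sum_{j=0}^{n-1}(1-2p_j).
\end{align*}
Since $w$ is strictly convex, $p_n/n$ is strictly smaller than the right
end of (\ref{equ:region}). The worst linear codes are therefore strictly
better than the worst codes.

\begin{example}[Generators of Degree Two]\label{exa:spc}
The single parity-check code of length $n\ge2$ is spanned by the words
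$e_i+e_{i+1}$. It has $\Phi=h(p_n)/n$ and $\ell=p_n/n$. This LDGM code
meets the bound on $\ell$ with equality for every $p$.
\end{example}

\begin{example}[Comparison of the Two Bounds]\label{exa:compare}
Let $p=0.2$. The choice $n=2$ gives $R\approx0.548$. At this rate the
largest attainable distortion is exactly $0.16$ for linear codes, and about
$0.175$ for unrestricted codes. At $R=\frac12$ we have $n\approx1.752$, and
(a) gives $D<0.169$ in the limit. Time sharing between $n=1$ and $n=2$
attains a value above $0.167$.
\end{example}

\begin{example}[Good Erasure Codes]
Samorodnitsky \cite{Sa16} showed that
$m\Delta(p)\le\E[|I|-H(\hat S_I)]$, where the set $I$ contains each
coordinate independently with probability $(1-2p)^2$. Consider linear codes
of rate tending to $\frac12$ that achieve the capacity of the erasure
channel. For them the right side is $o(m)$ when $(1-2p)^2=\frac12$. So they
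fill the space at $p\approx0.146$, which is the classical bound on their
distortion. Part (a) lowers this bound to $0.137$.
\end{example}

{\em Proof of Theorem~\ref{the:sub}.}
This time we add the noise to all coordinates at once, in continuous time.
For $x\ge0$ and $0\le\theta<1$ define
\begin{align*}
\pi(x)&=\tfrac12(1-e^{-x}),\qquad\varphi(x)=h(\pi(x)),\\
J(\theta)&=\frac\theta2\log\frac{1+\theta}{1-\theta}.
\end{align*}
The power series of $J$ contains only the powers
$\theta^2,\theta^4,\dots$, all with positive coefficients. So $J$ is convex,
and $J'$ increases strictly from $0$ to $\infty$. We have
$\pi'(x)=e^{-x}/2$ and $\varphi'(x)=J(e^{-x})$. Thus $\pi$ and $\varphi$
are strictly concave, and both vanish at $0$.

Let $t=-\ln(1-2p)$, so that $p_n=\pi(nt)$. As $n$ runs over $[1,\infty)$,
the ratio $\varphi(nt)/n$ decreases strictly from $h(p)$ to $0$. Moreover
$m\Phi$ is the entropy of the coset of $Z_p$, which is positive when $R<1$.
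Hence $n$ is well defined.

{\em Step 1: Speed and entropy production.}
Let $P_u$ be the law of $\hat S+Z_{\pi(u)}$. It satisfies
\begin{align*}
\frac{d}{du}P_u(s)=\frac12\sum_{i=1}^m\bigl(P_u(s+e_i)-P_u(s)\bigr).
\end{align*}
Let ${\mathcal E}_i$ be the set of edges $\{s,s'\}$ with $s'=s+e_i$, and
put
\begin{align*}
\theta_i(u)=\sum_{\{s,s'\}\in{\mathcal E}_i}|P_u(s)-P_u(s')|.
\end{align*}
The net flow across an edge is $\frac12|P_u(s)-P_u(s')|$, and
$d(\cdot,\code)$ changes by at most $1$ along it. Therefore
\begin{align}\label{equ:speed}
m\ell\le\sum_{i=1}^m\int_0^t\frac{\theta_i(u)}2\,du.
\end{align}
For $u>0$ the law $P_u$ is positive. An edge contributes
\begin{align*}
&\frac12\bigl(P_u(s)-P_u(s')\bigr)\log\frac{P_u(s)}{P_u(s')}\\
&\quad=\bigl(P_u(s)+P_u(s')\bigr)\,
J\Bigl(\frac{|P_u(s)-P_u(s')|}{P_u(s)+P_u(s')}\Bigr)
\end{align*}
to the derivative of the entropy of $P_u$. Apply Jensen's inequality on
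each ${\mathcal E}_i$ and integrate. This gives
\begin{align}\label{equ:production}
m\Phi\ge\sum_{i=1}^m\int_0^tJ(\theta_i(u))\,du.
\end{align}

{\em Step 2: Submultiplicativity.}
This is where linearity enters. Write $\star$ for convolution on $\GF^m$.
The sum of two independent uniform codewords is a uniform codeword, so
$P_{u+v}=P_u\star P_v$. Let $\nu_i$ be the signed measure with mass
$\frac12$ at $0$ and mass $-\frac12$ at $e_i$. Then
$\nu_i\star\nu_i=\nu_i$ and $\theta_i(u)=\|\nu_i\star P_u\|_1$. Hence
\begin{align}
\theta_i(u+v)&=\|(\nu_i\star P_u)\star(\nu_i\star P_v)\|_1\nonumber\\
&\le\theta_i(u)\,\theta_i(v).\label{equ:sub}
\end{align}
The noise on coordinate $i$ multiplies $\nu_i$ by $e^{-u}$, so also
$\theta_i(u)\le e^{-u}$.

If $e_i\in\code$, then $\theta_i$ vanishes identically. Otherwise some dual
codeword $y$ has $y_i=1$. The Fourier coefficient of $\nu_i\star P_u$ at
$y$ shows that $\theta_i(u)\ge e^{-u|y|}$, where $|y|$ is the weight of
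$y$. In this case $\Lambda_i=-\ln\theta_i$ is continuous, with
$\Lambda_i(0)=0$ and $\Lambda_i(u)\ge u$, and it is superadditive by
(\ref{equ:sub}). It is therefore an increasing bijection of $[0,\infty)$
whose inverse is subadditive.

{\em Step 3: A supporting line.}
Fix $z>0$ and define
\begin{align}\label{equ:lambda}
\lambda=\lambda(z)=\frac{\pi(z)-z\pi'(z)}{\varphi(z)-z\varphi'(z)},
\qquad f=\pi-\lambda\varphi.
\end{align}
Strict concavity gives $\lambda>0$, and by construction $f(z)=zf'(z)$.
Since $f(x)$ and $xf'(x)$ tend to $0$ as $x\to0$, integration by parts
yields
\begin{align}\label{equ:balance}
\int_0^zxf''(x)\,dx=0.
\end{align}
Further,
\begin{align*}
f'(x)&=\tfrac12e^{-x}-\lambda J(e^{-x}),\\
f''(x)&=e^{-x}\bigl(\lambda J'(e^{-x})-\tfrac12\bigr).
\end{align*}
So $f''$ has a single zero $x_1$. It is positive and decreasing on
$(0,x_1)$, and negative on $(x_1,\infty)$. By (\ref{equ:balance}) we have
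$x_1<z$. On $[x_1,\infty)$ the function $f'$ decreases to $0$, so
$f'(z)>0$.

We claim that for every $i$,
\begin{align}\label{equ:claim}
\int_0^t\Bigl(\frac{\theta_i(u)}2-\lambda J(\theta_i(u))\Bigr)du
\le tf'(z).
\end{align}
Granting this, (\ref{equ:speed}) and (\ref{equ:production}) give
\begin{align}\label{equ:line}
\ell-\lambda(z)\Phi\le\frac tz\bigl(\pi(z)-\lambda(z)\varphi(z)\bigr)
\end{align}
for all $z>0$. Take $z=nt$. Since $\Phi=\varphi(nt)/n$, the terms with
$\lambda$ cancel and $\ell\le p_n/n$ remains. With (\ref{equ:transfer})
this is (a).

{\em Step 4: Proof of the claim.}
If $\theta_i$ vanishes, then (\ref{equ:claim}) holds because $f'(z)>0$.
Otherwise the integrand equals $f'(\Lambda_i(u))$. Let
\begin{align*}
F(x)=\min\{t,\Lambda_i^{-1}(x)\}
\end{align*}
be the length of the set $\{u\in[0,t]:\Lambda_i(u)\le x\}$. By Step 2, $F$
is continuous and subadditive. For every $y>0$,
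\begin{align*}
f'(y)-f'(z)\le-\int_0^z\mathbf{1}\{y\le x\}f''(x)\,dx.
\end{align*}
Indeed, this is an equality for $y\le z$, and for $y>z$ it says that
$f'(y)\le f'(z)$. Put $y=\Lambda_i(u)$ and integrate over $u\in(0,t]$. The
integrals may be exchanged because $f''$ is bounded below. We see that
(\ref{equ:claim}) follows from
\begin{align}\label{equ:goal}
\int_0^zF(x)f''(x)\,dx\ge0.
\end{align}

If $F(x)/x$ were decreasing, (\ref{equ:goal}) would be immediate from
(\ref{equ:balance}). Subadditivity does not give this, but it gives an
averaged version. Define
\begin{align*}
A(x)=\frac2{x^2}\int_0^xF(y)\,dy.
\end{align*}
Integrating $F(x)\le F(y)+F(x-y)$ over $y\in[0,x]$ shows that
$F(x)\le xA(x)$. Consequently
\begin{align*}
A'(x)=\frac2{x^2}\bigl(F(x)-xA(x)\bigr)\le0.
\end{align*}

Put $c=A(x_1)$. For $x\ge x_1$ we have $F(x)\le xA(x)\le cx$ and
$f''(x)\le0$, so
\begin{align}\label{equ:right}
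\int_{x_1}^zF(x)f''(x)\,dx\ge c\int_{x_1}^zxf''(x)\,dx.
\end{align}
For $0<a\le x_1$ we have $A(a)\ge c$, that is,
$\int_0^aF(x)\,dx\ge c\int_0^ax\,dx$. For each $b>0$ the level set
$\{x:f''(x)>b\}$ is such an interval $(0,a)$. Integration over $b$ gives
\begin{align}\label{equ:left}
\int_0^{x_1}F(x)f''(x)\,dx\ge c\int_0^{x_1}xf''(x)\,dx.
\end{align}
Add (\ref{equ:right}) and (\ref{equ:left}) and use (\ref{equ:balance}).
This proves (\ref{equ:goal}) and completes the proof of (a).

{\em Step 5: Attainability.}
The condition in (b) is necessary by Shannon's bound and by (a), since the
solution $n$ depends continuously on $\Phi$. The left end of the interval
is attained by a sequence that is optimal at $h^{-1}(1-R)\le p$.

For the right end, let $\code_0\subseteq\GF^N$ be optimal at $p_n$. Split
$m=nN$ coordinates into $N$ blocks of length $n$. Let $\code$ be the linear
code of all words whose vector of block parities lies in $\code_0$. Its
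rate tends to $1-h(p_n)/n$. The distance from a word to $\code$ equals the
distance from its parity vector to $\code_0$, so the distortion tends to
$p_n/n$. The parity vector of $S$ has the law of $\hat S_0+Z_{p_n}$, with
$\hat S_0$ uniform on $\code_0$, and $S$ is uniform given this vector.
Hence
\begin{align*}
H(S)=(n-1)N+H(\hat S_0+Z_{p_n})=m-o(m).
\end{align*}
Convexity supplies the values between the two ends. \hfill$\blacksquare$

\section{The Test Channel at the Code's Own Distortion}\label{sec:own}
Consider a linear code with $0<R<1$. Matching the source on an information
set shows that $D\le\frac12(1-R)$. Also $D\ge h^{-1}(1-R)>0$. We may thus
take $p=D$, which is the setting of the conjecture in \cite{KuUr08}.

\begin{theorem}[Deficit Versus Gap]\label{the:own}
Consider a linear code with rate $R\in(0,1)$, distortion $D$, and gap
$\gamma$. Let $\lambda=\lambda(-\ln(1-2D))>0$ be given by
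(\ref{equ:lambda}). Then
\begin{align*}
\frac{2\lambda^2}{\ln2}\,\gamma^2\le\Delta(D)
\le\log\frac{1-D}D\cdot\tau(\gamma).
\end{align*}
Suppose that the code has a basis in which a fraction $L_j$ of the words
have weight $j$, and let $L(x)=\sum_jL_jx^j$. Then also
\begin{align*}
\Delta(D)\ge\frac{2\lambda^2}{\ln2}\,\bigl(R\,L(2D)\bigr)^2.
\end{align*}
\end{theorem}
Discussion:
(i) For linear codes with a limiting rate in $(0,1)$, the distortion stays
in a compact subset of $(0,\frac12)$. So $\Delta(D)\to0$ if and only if
$\gamma\to0$. The conjectured condition singles out exactly those linear
codes that approach the Shannon bound.
(ii) Suppose in addition that all generators have degree at most $\dl$.
They contain a basis, and for this basis $L(2D)\ge(2D)^{\dl}$. So
$\Delta(D)$ is bounded away from zero, uniformly in the code and its
length. Each such sequence achieves its distortion $D$ without filling the
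space at $D$.

{\em Proof of Theorem~\ref{the:own}.}
The upper bound is Lemma~\ref{lem:fill} with $p=D$. For the lower bounds
take $p=D$ and $z=t$ in (\ref{equ:line}). Together with
(\ref{equ:transfer}) this gives
\begin{align*}
\lambda\bigl(h(D)-\Phi\bigr)\le D-\ell\le\tau(\Delta).
\end{align*}
It remains to bound $h(D)-\Phi$ from below in two ways. First,
$h(D)-\Phi=\gamma+\Delta\ge\gamma$.

Second, let $W$ be the vector of coefficients of $\hat S$ in the given
basis, and let $W_{\sim g}$ be $W$ without its component $W_g$. As in
\cite{KuUr08},
\begin{align*}
m\bigl(h(D)-\Phi\bigr)=H(W\mid S)\ge\sum_{g=1}^{mR}H(W_g\mid S,W_{\sim g}).
\end{align*}
The channel can be realized by marking each coordinate independently with
probability $2D$ and replacing the marked symbols by uniform bits. If the
$g$th basis word has weight $j$, then its whole support is marked with
probability $(2D)^j$. In that case $W_g$ is uniform given $S$,
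$W_{\sim g}$, and the marks. So the $g$th term is at least $(2D)^j$, and
$h(D)-\Phi\ge R\,L(2D)$. \hfill$\blacksquare$

\section{Discussion and Open Questions}\label{sec:open}
Full output entropy at $p$ is sufficient for distortion $p$, and at rates
above $1-h(p)$ it is sufficient for strictly less.
Theorem~\ref{the:chain} says exactly how much less for unrestricted codes.
For linear codes our answer is exact only at the rates $1-h(p_n)/n$ with
integer $n$. At the other rates the largest attainable distortion lies
between the curve of Theorem~\ref{the:sub}(a) and the polygon through its
integer points. Example~\ref{exa:compare} shows how close the two can be.
We conjecture that the polygon is the truth. A proof would need more than
(\ref{equ:sub}), which is satisfied by $\theta_i(u)=e^{-nu}$ for every real
$n\ge1$.

In Theorem~\ref{the:own} the order $\sqrt\gamma$ of the upper bound is best
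possible. To see this, take the product of two equally long codes that are
optimal at $D-\delta$ and $D+\delta$. Its limiting gap is of order
$\delta^2$, while its deficit at $D$ is at least
$\frac12(h(D+\delta)-h(D))-o(1)$. We do not know whether the order
$\gamma^2$ of the lower bound can be improved to $\gamma$. More generally,
one can ask for the exact range of $D$ when the limiting deficit is
positive.

\end{document}
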